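# On the jumps and the monotonicity of the number of iterations in the successive over-relaxation method

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a linear system

$$Ax=f \tag{1}$$

of the kind produced by difference schemes for elliptic problems. Each step of successive over-relaxation with a factor $\omega\in(0,2)$ multiplies the error by a matrix $\mathcal L_\omega$. Under conditions (3) below, which we assume throughout, the spectral radius of $\mathcal L_\omega$ is smallest at a point $\omega_b$ and equals $\omega-1$ from there on [3], [4]. The cost of a computation, however, is the integer

$$k_\varepsilon(\omega)=\min\{k\ge0:\ \|\mathcal L_\omega^k y\|\le\varepsilon\}, \tag{2}$$

where $y\neq0$ is a fixed initial vector.

Humhal [1] proved two theorems about (2) for small $\varepsilon$. The first says that $k_\varepsilon$ is *quasi-continuous*, that is, has no jumps greater than one, on each compact subinterval of $(0,\omega_b)$ on which the dominant component of $y$ does not vanish. The second gives monotonicity of $k_\varepsilon$ on either side of $\omega_b$, but only along a finite set of factors chosen before $\varepsilon$. He conjectured, with support from computations of Zítko, that quasi-continuity fails above $\omega_b$.

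We extend the first theorem across $\omega_b$, replace the finite sets of the second by intervals where this is possible, and decide the conjecture. Let the Jacobi matrix be diagonalizable, let $\varepsilon$ be small, and put $\ell=\log\varepsilon/\log(\omega_b-1)$.

- If the dominant component of $y$ does not vanish on $[0,\omega_b]$, then $k_\varepsilon$ is quasi-continuous and non-increasing from $0$ up to a point $\omega_b+\kappa\ell^{-2}+O(\ell^{-3})$. The constant $\kappa$ is explicit, and the end point is best possible up to its error term (Theorem 1).
- For inner product norms we find the exact size of the largest jump on any interval $(\alpha,\beta)$ with $\omega_b\le\alpha<\beta<2$, for all but countably many small $\varepsilon$ (Theorem 2).
- In the Euclidean norm the conjecture holds for irreducible $A$ and almost every $y$. For symmetric $A$ with positive diagonal, in the diagonally scaled Euclidean norm and for almost every $y$, the jumps are even unbounded, unless every Jacobi eigenvalue is the cosine of a rational multiple of $\pi$ (Theorem 3).
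- We give a criterion for monotonicity above $\omega_b$. It is always satisfied near $2$, and it fails near $\omega_b$ if the dominant component of $y$ is present there (Theorem 4).

The study [1] was continued by Humhal and Zítko [2], whose summary reports two theorems with tables and graphs; we have not had access to the full text. Norms of $\mathcal L_\omega^k$ are studied in [5], [6]. That a factor slightly above $\omega_b$ can be better at finite accuracy is a known observation [5], [7], with an analogue for the damped oscillator [8]. Khodak, Chow, Balcan and Talwalkar [9] treat the discontinuous cost through continuous upper bounds and, for symmetric over-relaxation, by averaging over right-hand sides. Our results concern the integer (2) itself, for an individual vector.

**2. Some asymptotic properties of the powers of the over-relaxation operator.**

Let $A=D(I-L-U)$ be a real $n\times n$ matrix, with $D$ diagonal and nonsingular, $L$ strictly lower triangular and $U$ strictly upper triangular. Put

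$$B=L+U,\qquad \mathcal L_\omega=(I-\omega L)^{-1}(\omega U+(1-\omega)I),\qquad r=\omega-1 .$$

Our standing conditions, which follow from those of [1], are:

**(3)** a) $A$ is consistently ordered: for some integers $\gamma_i$, the matrix $S(t)=\operatorname{diag}(t^{\gamma_i})$ satisfies $S(t)BS(t)^{-1}=tL+t^{-1}U$ for $t\ne0$.

b) The eigenvalues of $B$ are real, the distinct positive ones are $1>\mu_1>\dots>\mu_s$ with $s\ge1$, and $\mu_1$ is semisimple.

By a), $B$ is similar to $-B$. Where stated, we also require:

**(4)** $B$ is diagonalizable.

This holds when $A$ is symmetric and $D>0$.

The norm, on $\mathbb R^n$ or $\mathbb C^n$, is arbitrary unless specified. Write $y_k=\mathcal L_\omega^ky$ and $N_k=N_k(\omega)=\|y_k\|$. Since $y_k$ is a polynomial in $\omega$, the one-sided derivatives $\partial^\pm N_k$ exist. The letters $c,C$ denote positive constants independent of $k,\omega,\varepsilon$, and $\asymp$ means equality up to such factors. "For small $\varepsilon$" means for all $\varepsilon$ below some positive bound.

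We have

$$I-\mathcal L_\omega=\omega(I-\omega L)^{-1}(I-B), \tag{5}$$

$$(t^2I-\mathcal L_\omega)^{-1}=S(t)\,[(t^2+r)I-\omega tB]^{-1}S(t)^{-1}(I-\omega L). \tag{6}$$

Thus $\det(t^2I-\mathcal L_\omega)=\prod_\mu(t^2-\omega\mu t+r)$, where $\mu$ runs over the eigenvalues of $B$ with multiplicity. Put

$$\omega_b=\frac{2}{1+\sqrt{1-\mu_1^2}},\qquad r_b=\omega_b-1 .$$

For $0\le\omega\le\omega_b$ let $\tau$ be the larger root of $t^2-\omega\mu_1t+r$. It decreases from $1$ to $\sqrt{r_b}$, with $\tau'=-(1-\mu_1\tau)/(2\tau-\omega\mu_1)<0$ on $[0,\omega_b)$. For $0<\omega<\omega_b$, every eigenvalue of $\mathcal L_\omega$ other than $\lambda_1=\tau^2$ has modulus less than $\lambda_1$ [3], [4].

Let $P$ be the spectral projection of $B$ for $\mu_1$. We measure the dominant component of $y$ by the vector

$$\eta_\omega=P\,S(\tau)^{-1}(I-B)y\qquad(0\le\omega\le\omega_b). \tag{7}$$

For $0<\omega\le\omega_b$, formulas (5) and (6) give

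$$(t^2I-\mathcal L_\omega)^{-1}(I-\mathcal L_\omega)y=\frac{\omega\,S(t)PS(t)^{-1}(I-B)y}{t^2-\omega\mu_1t+r}+(\text{a function regular at }t=\tau). \tag{8}$$

For $0<\omega<\omega_b$ the root $\tau$ is simple. By (6), $\lambda_1$ is then semisimple, with the multiplicity of $\mu_1$. By (8), its spectral projection $E_\omega$ satisfies $E_\omega y\ne0$ exactly when $\eta_\omega\neq0$. So the condition $\eta_\omega\ne0$ is the one used in [1], and (7) gives it a meaning at both end points.

**Lemma 1:** *Let $0\le\alpha<\beta<\omega_b$ and $\eta_\omega\ne0$ on $[\alpha,\beta]$. Then $N_k\ge ce^{-Ck\omega}$ on $[\alpha,\beta]$, and there is a $K$ such that*

$$N_{k+1}<N_k,\qquad \partial^+N_k<0 \tag{9}$$

*whenever $\omega\in[\alpha,\beta]$ and $k\omega\ge K$.*

Proof: The matrix $G_\omega=(I-\mathcal L_\omega/\lambda_1)/\omega$ is analytic on $[0,\omega_b)$, with $G_0=\mu_1I-B$. Its eigenvalue $0$ has constant multiplicity, so $E_\omega$ is analytic there too, with $E_0=P$. Since $\eta_0=(1-\mu_1)Py$, we have $\|E_\omega y\|\ge c$ on $[\alpha,\beta]$. Hence $N_k\ge c\lambda_1^k\ge ce^{-Ck\omega}$.

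Put $R_\omega=I-\omega(G_\omega+E_\omega)$, so that

$$y_k=\lambda_1^k\big(E_\omega y+R_\omega^k(I-E_\omega)y\big).$$

The eigenvalues of $G_0+E_0$ are positive, so its symmetric part is positive definite in a suitable inner product. In the corresponding norm, $R_\omega$ has norm at most $1-c\omega$ for small $\omega$. On compact subsets of $(0,\omega_b)$ its spectral radius stays below $1$. Therefore $\|R_\omega^k\|\le Ce^{-ck\omega}$ on $[0,\beta]$, and the product rule gives $\|(R_\omega^k)'\|\le Cke^{-ck\omega}$. Consequently

$$y_{k+1}=\lambda_1y_k+O(\omega e^{-ck\omega}N_k),\qquad y_k'=k\frac{\lambda_1'}{\lambda_1}\,y_k+O\big((1+ke^{-ck\omega})N_k\big).$$

Since $1-\lambda_1\ge c\omega$ and $\lambda_1'/\lambda_1\le-c$, (9) follows when $k\omega$ is large. ∎

For the rest of this section assume (4), and let $1<\omega\le2$. Put

$$M=\mathcal L_\omega/r,\qquad \xi_j=\frac{\omega^2\mu_j^2}{2r}-1,\qquad\text{so that}\qquad \xi_j'=-\frac{\mu_j^2\,\omega(2-\omega)}{2r^2}.$$

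Then $-1<\xi_s<\dots<\xi_1$ and $\xi_1(\omega_b)=1$. By (6) and the invertibility of $\mathcal L_\omega$, the matrix

$$(\lambda+r)\prod_j\big((\lambda+r)^2-\omega^2\mu_j^2\lambda\big)\cdot(\lambda I-\mathcal L_\omega)^{-1}$$

has no poles. Hence $(z+1)\prod_j(z^2-2\xi_jz+1)$ annihilates $M$. These $s+1$ factors are pairwise coprime. The corresponding projections $\Pi_0,\Pi_1,\dots,\Pi_s$ are therefore real and analytic in $\omega$. We have $M\Pi_0=-\Pi_0$ and

$$M^k\Pi_j=T_k(\xi_j)\Pi_j+\chi_k(\xi_j)(M-\xi_jI)\Pi_j\qquad(j\ge1), \tag{10}$$

where the Chebyshev polynomials are given by $T_k(\cos\theta)=\cos k\theta$ and $\chi_k(\cos\theta)=\sin k\theta/\sin\theta$.

When $\xi_j<1$, write $\xi_j=\cos\theta_j$ with $0<\theta_j<\pi$. Put $\nu=\pi/\theta_1$ for $\omega>\omega_b$, and $\nu=\infty$ otherwise. The function $\nu$ decreases on $(\omega_b,2]$. From $\xi_1'(\omega_b)=-2\sqrt{1-\mu_1^2}/r_b$ we obtain

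$$\nu=\sqrt{\frac{\kappa}{\omega-\omega_b}}+O\big(\sqrt{\omega-\omega_b}\big),\qquad \kappa=\frac{\pi^2r_b}{4\sqrt{1-\mu_1^2}} . \tag{11}$$

**Lemma 2:** *Let (4) hold and $\eta_{\omega_b}\neq0$. There are $\delta>0$ and $K\ge1$ such that, for $|\omega-\omega_b|\le\delta$,*

$$N_k\asymp r^k\big(1+|\chi_k(\xi_1)|\big)\qquad(k\ge0), \tag{12}$$

*and (9) holds whenever $K\le k\le\nu-K$.*

Proof: Put $a=(M-\xi_1I)\Pi_1y$. At $\omega_b$ the function (8) has a double pole, so $a\ne0$. At that point $(M-I)\Pi_1y=a$ and $(M-I)a=0$. Hence $a$ and $\Pi_1y$ are linearly independent at and near $\omega_b$.

Below, the polynomials are evaluated at $\xi_1$, and the constants do not depend on $\delta$ or $K$. By (10),

$$r^{-k}y_k=\chi_ka+T_k\Pi_1y+M^k(I-\Pi_1)y. \tag{13}$$

The last term is $O(1)$ and its derivative is $O(k)$, because $\xi_2,\dots,\xi_s$ stay in a compact part of $(-1,1)$. The identity $T_k^2+(1-\xi_1^2)\chi_k^2=1$ gives

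$$|T_k|\le1+C\sqrt\delta\,|\chi_k|,\qquad |T_k|+|\chi_k|\ge1 .$$

The upper bound in (12) follows. The lower bound follows on applying $\Pi_1$ to (13).

Now let $K\le k\le\nu-K$, and let $\Delta=\sqrt\delta+1/K$ be small. If $\xi_1\ge1$, then $\chi_k\ge k$. Otherwise $\chi_k\ge\frac2\pi\min(k,\nu-k)$. In both cases $\chi_k\ge2K/\pi$, so

$$y_k=r^k\chi_k\,(a+O(\Delta)).$$

Since $(M-I)a=O(\delta)$, we get $y_{k+1}=ry_k+O(\Delta N_k)$. This gives the first inequality in (9).

Differentiating (13) and using $T_k'=k\chi_k$, we find

$$y_k'=r^k\chi_k\,(-qa+O(k)),\qquad q=|\xi_1'|\,\frac{\chi_k'(\xi_1)}{\chi_k(\xi_1)}=|\xi_1'|\sum_{i=1}^{k-1}\frac1{\xi_1-\cos(i\pi/k)} .$$

All terms of the sum are positive, because $k<\nu$. With $m=\lceil k\sqrt\delta\,\rceil\le k\Delta<k$, the first $m$ denominators are at most $Cm^2/k^2$. Thus $q\ge ck^2/m\ge ck/\Delta$, and $y_k'=-q\,(y_k+O(\Delta N_k))$. This gives the second inequality in (9). ∎

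For $\omega_b<\omega\le2$ put $Q_j=(M-\xi_jI)\Pi_j/\sin\theta_j$. Then $Q_j^2=-\Pi_j$, so the matrices

$$g_\omega(\varphi,\sigma)=\sigma\Pi_0+\sum_{j=1}^s(\Pi_j\cos\varphi_j+Q_j\sin\varphi_j),\qquad\varphi\in(\mathbb R/2\pi\mathbb Z)^s,\quad\sigma=\pm1,$$

form a compact commutative group. With $\theta=(\theta_1,\dots,\theta_s)$ we have $M^k=g_\omega(k\theta,(-1)^k)$ for all integers $k$. Define

$$\mathcal O_\omega=\{g_\omega(\varphi,\sigma)y:\ \varphi,\sigma\text{ arbitrary}\},\qquad H_\omega=r^{-1}I+\sum_j\theta_j'Q_j .$$

Then $e^{uH_\omega}=e^{u/r}g_\omega(u\theta',1)$ for real $u$. Uniformly on each interval $[\alpha,2]$ with $\alpha>\omega_b$,

$$\|\mathcal L_\omega^kx\|\asymp r^k\|x\|\quad(k\in\mathbb Z),\qquad y_k'=kH_\omega y_k+O(r^k). \tag{14}$$

We also note that $\theta_j(2)=2\arccos\mu_j$ and $\theta_j'(2)=0$.

For $\omega_b<\omega<2$ put $\Phi_\omega(x)=\min_{i\ge0}\|\mathcal L_\omega^{-i}x\|$. By (14), only boundedly many $i$ matter, locally uniformly in $\omega$. So $\Phi$ is continuous in $(\omega,x)$. Also $\Phi_\omega(y)\ge c$ on $[\alpha,2)$, and hence, for small $\varepsilon$ and $\omega\in[\alpha,2)$,

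$$k_\varepsilon(\omega)\le k\iff\Phi_\omega(y_k)\le\varepsilon. \tag{15}$$

The next lemma shows that every point of $\mathcal O_{\omega_0}$ is approximated, up to scale, at every sufficiently small tolerance. No arithmetic condition on the angles is needed.

**Lemma 3:** *Let (4) hold. Let $\omega_0\in(\omega_b,2)$, $v\in\mathcal O_{\omega_0}$ and $b,u_0,\zeta>0$. For small $\varepsilon$ there are at least $c\log(1/\varepsilon)$ integers $k$ for which $\omega_k=1+(\varepsilon/b)^{1/k}$ satisfies*

$$|\omega_k+u/k-\omega_0|<\zeta,\qquad\Big\|\frac b\varepsilon\,\mathcal L^k_{\omega_k+u/k}\,y-e^{uH_{\omega_0}}v\Big\|<\zeta\qquad\text{for all }|u|\le u_0 .$$

Proof: Let $v=g_{\omega_0}(\varphi,\sigma)y$ and $\Lambda=\log(b/\varepsilon)$. Take a short closed interval $X$ around $-\log(\omega_0-1)$. Consider the integers $k$ with $(-1)^k=\sigma$ and $\Lambda/k\in X$. There are $\asymp\Lambda$ of them, and for these

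$$\frac b\varepsilon\,\mathcal L^k_{\omega_k+u/k}\,y=e^{uH_{\omega_k}}g_{\omega_k}(k\theta(\omega_k),\sigma)y+O(1/k).$$

It therefore suffices to show that the points $k\theta(\omega_k)$ become uniformly distributed on the torus as $\Lambda\to\infty$.

We have $\theta_j(1+e^{-w})=\Theta_j(w)$, where $\Theta_j(w)=2\arccos(\mu_j\cosh(w/2))$. By Weyl's criterion [10] we must prove

$$\sum_ke^{ik\Theta(\Lambda/k)}=o(\Lambda),\qquad\Theta=\sum_j h_j\Theta_j, \tag{16}$$

for each nonzero $h\in\mathbb Z^s$. Let $j$ be the least index with $h_j\ne0$, and define $w_j>0$ by $\mu_j\cosh(w_j/2)=1$. The function $\Theta$ is analytic on $(0,w_j)\supset X$, and $|\Theta'|\to\infty$ at $w_j$. Thus $\Theta''$ has only finitely many zeros in $X$.

Removing small neighbourhoods of these zeros discards an arbitrarily small proportion of the $k$. On the remaining intervals, the second derivative of the phase with respect to $k$ is $\Lambda^2k^{-3}\Theta''(\Lambda/k)$, of modulus $\asymp1/\Lambda$.

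Van der Corput's estimate [11, Theorem 5.9] states that if $F$ is real and $|F''|\asymp\lambda$ on an interval of length $Y\ge1$, then the sum of $e^{iF(m)}$ over its integers is $O(Y\lambda^{1/2}+\lambda^{-1/2})$. With $k=2m$ or $k=2m+1$, it bounds the remaining sums by $O(\sqrt\Lambda)$. This proves (16). ∎

**3. The dependence of the number of iterations on the relaxation factor.**

The sets $\{\omega:k_\varepsilon(\omega)\le m\}$ are closed in $(0,2)$, so $k_\varepsilon\ge k_\varepsilon(\omega)$ near any point $\omega$. The *jump* $j_\varepsilon(\omega)$ is the least $m\ge0$ such that $k_\varepsilon\le k_\varepsilon(\omega)+m$ near $\omega$. We call $k_\varepsilon$ *quasi-continuous* on a set if $j_\varepsilon\le1$ there.

On a compact interval, Lebesgue's covering lemma turns this into the property proved in [1]: $|k_\varepsilon(\omega)-k_\varepsilon(\tilde\omega)|\le1$ whenever $|\omega-\tilde\omega|$ is small enough. A jump of at least $2$ at an interior point excludes that property.

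We use two observations, in which $k=k_\varepsilon(\omega)$.

(i) If $N_{k+m}(\omega)<\varepsilon$, then $j_\varepsilon(\omega)\le m$, by continuity.

(ii) If $\partial^+N_k(\omega)<0$ at every point of an interval, then $k_\varepsilon$ is non-increasing there. Indeed, each closed set $\{k_\varepsilon\le m\}$ then contains a right neighbourhood of each of its points in the interval. In the same way, $\partial^-N_k(\omega)>0$ at every point implies that $k_\varepsilon$ is non-decreasing.

With $\ell=\log\varepsilon/\log r_b$ and $\kappa$ as in (11), put

$$\omega_\varepsilon(T)=\omega_b+\frac{\kappa}{(\ell+T)^2}.$$

**Theorem 1:** *Let (3) hold, and let the norm be arbitrary.*

*a) Let $0\le\alpha<\beta<\omega_b$ and $\eta_\omega\ne0$ on $[\alpha,\beta]$. For small $\varepsilon$, the function $k_\varepsilon$ is quasi-continuous and non-increasing on $[\alpha,\beta]\setminus\{0\}$.*

*b) Let (4) hold, $0\le\alpha<\omega_b$, and $\eta_\omega\ne0$ on $[\alpha,\omega_b]$. There are constants $T,T'>0$ such that, for small $\varepsilon$, the function $k_\varepsilon$ is quasi-continuous and non-increasing on $[\alpha,\omega_\varepsilon(T)]\setminus\{0\}$, whereas*

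$$k_\varepsilon(\omega_\varepsilon(-T'))>k_\varepsilon(\omega_\varepsilon(T)). \tag{17}$$

*Moreover, both $k_\varepsilon(\omega_\varepsilon(T))$ and $\min_{\alpha<\omega<2}k_\varepsilon(\omega)$ are $\ell+O(1)$, while*

$$k_\varepsilon(\omega_b)=\ell+\frac{\log\ell}{|\log r_b|}+O(1). \tag{18}$$

Proof: a) By the lower bound in Lemma 1, $\omega k_\varepsilon(\omega)\to\infty$ uniformly as $\varepsilon\to0$. So (9) holds at $k=k_\varepsilon(\omega)$, and (i) and (ii) apply.

b) Take $\delta,K$ from Lemma 2, with $\omega_b-\delta>\alpha$. In view of the proof of a), the first assertion follows once we show that

$$K\le k_\varepsilon(\omega)\le\nu-K\qquad\text{on }[\omega_b-\delta,\omega_\varepsilon(T)].$$

The left inequality holds for small $\varepsilon$ by (12). The right one is trivial for $\omega\le\omega_b$.

For $\omega_b<\omega\le\omega_\varepsilon(T)$, (11) gives $\nu\ge\ell+T-1$ and $r=r_b+O(\nu^{-2})$. At $k=\lfloor\nu-K\rfloor$ we have $|\chi_k(\xi_1)|\le C(K+1)$ and $r^k\le Cr_b^k$. By (12),

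$$N_k\le Cr_b^{\nu}\le Cr_b^{T-1}\varepsilon,$$

where $C$ depends on $K$ but not on $T$. Fix $T$ so large that the last expression is at most $\varepsilon$. This proves the first assertion. Since $\nu=\ell+T+o(1)$ at $\omega_\varepsilon(T)$, it also gives $k_\varepsilon(\omega_\varepsilon(T))\le\ell+T$.

By (12) and (14), $N_k\ge cr^k\ge cr_b^k$ on $[\omega_b,2)$. Hence $k_\varepsilon\ge\ell-C_0$ there, for some constant $C_0$, and by monotonicity on all of $(\alpha,2)$. This proves the statement about the minimum. Formula (18) follows from $N_k(\omega_b)\asymp(k+1)r_b^k$.

Finally, let $\omega=\omega_\varepsilon(-T')$ with $T'>C_0+1$, so that $\nu=\ell-T'+o(1)$. For $\ell-C_0\le k\le\ell+T$ we have

$$T'-C_0-1\le k-\nu\le T+T'+1 .$$

For small $\varepsilon$ this gives $|\chi_k(\xi_1)|\ge\frac2\pi(T'-C_0-1)$, and so $N_k\ge c\,(T'-C_0-1)\,r_b^T\varepsilon$. If $T'$ is large, this exceeds $\varepsilon$. Then $k_\varepsilon(\omega)>\ell+T$, which proves (17). ∎

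To describe the jumps for $\omega_b<\omega<2$, define

$$J(\omega)=\max_{v\in\mathcal O_\omega}\ \min\{m\ge1:\ \|\mathcal L_\omega^mv\|\le\|v\|\}. \tag{19}$$

Define $J^+(\omega)$ in the same way with strict inequality. Neither depends on $\varepsilon$. On a compact subinterval of $(0,2)$, some fixed power of $\mathcal L_\omega$ has norm less than $1$. So $J$ and $J^+$ are bounded on $(\omega_b,\beta]$ for each $\beta<2$. We write $|\cdot|_p$ for the usual $p$-norm.

**Theorem 2:** *Let (3) and (4) hold. Let $\Omega=(\alpha,\beta)$ with $\omega_b\le\alpha<\beta<2$, and put $J_\Omega=\max_\Omega J$.*

*a) In every norm, $j_\varepsilon(\omega)\le J^+(\omega)$ for all $\varepsilon>0$ and $\omega\in\Omega$.*

*b) Let $\|x\|=|Wx|_p$, where $1\le p\le\infty$ and $W$ is an injective matrix. For small $\varepsilon$, there are at least $c\log(1/\varepsilon)$ points of $\Omega$ at which $j_\varepsilon\ge J_\Omega$.*

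*c) If the norm comes from an inner product, then*

$$\max_{\omega\in\Omega}j_\varepsilon(\omega)=J_\Omega$$

*for all small $\varepsilon$ outside a countable set.*

Proof: a) Apply (i), noting that $r^{-k}y_k\in\mathcal O_\omega$.

b) Put $m=J_\Omega$. Choose $\omega_0\in\Omega$ and $v\in\mathcal O_{\omega_0}$ with $\|\mathcal L_{\omega_0}^iv\|>\|v\|$ for $1\le i<m$. Write $H=H_{\omega_0}$. Take $u_0>0$ so small that the same inequalities hold with $e^{uH}v$ in place of $v$ for $|u|\le u_0$.

We first show that, for $x\ne0$, the function $u\mapsto\|e^{uH}x\|$ is constant on no interval. The squared moduli of the components of $We^{uH}x$ extend from real $u$ to entire functions $f_i$; omit those that vanish identically. All eigenvalues of $H$ have real part $1/r$. Hence $f_i(u)\to0$ as $\operatorname{Re}u\to-\infty$ along any horizontal line.

Suppose that the norm is constant on an interval. If $p=\infty$, some $f_i$ is then identically a positive constant, which is impossible. If $p<\infty$, continue the identity $\sum f_i^{p/2}=\text{const}>0$ analytically to the left, along a horizontal line that is close to the real axis and avoids the zeros of the $f_i$. Each term has modulus $|f_i|^{p/2}\to0$, which is again impossible.

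The function $\Phi_{\omega_0}(e^{uH}v)$ is the minimum of finitely many functions of this kind. It is therefore not constant on $[-u_0,u_0]$, since among finitely many closed sets covering an interval one has an interior point. Choose $u_1,u_2\in[-u_0,u_0]$ and $b$ with

$$\Phi_{\omega_0}(e^{u_1H}v)<b<\Phi_{\omega_0}(e^{u_2H}v).$$

Apply Lemma 3 with a small $\zeta$. For each resulting $k$, the interval $\Omega_k=[\omega_k-u_0/k,\ \omega_k+u_0/k]$ lies in $\Omega$, and $N_{k+i}>N_k$ on it for $1\le i<m$. Thus $k_\varepsilon$ omits the values $k+1,\dots,k+m-1$ on $\Omega_k$. On the other hand, (15) gives

$$k_\varepsilon(\omega_k+u_1/k)\le k<k_\varepsilon(\omega_k+u_2/k).$$

Since $\Omega_k$ is connected, some point $\omega$ of the closed set $\Omega_k\cap\{k_\varepsilon\le k\}$ is a limit of points at which $k_\varepsilon\ge k+m$. There $j_\varepsilon(\omega)\ge m$.

By a), such a point satisfies $k_\varepsilon(\omega)\le k<k_\varepsilon(\omega)+J^+(\omega)$. It therefore arises from only boundedly many $k$, and the count follows.

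c) Fix a factor in $(0,1)$. All eigenvalues of $\mathcal L_\omega$ then lie in $(0,1)$, so $N_k$ is asymptotic to a positive multiple of $k^d\lambda^k$ for some $d\ge0$ and $0<\lambda<1$. In particular it decreases strictly from some index $k_0$ on.

Hence, for $k'>k\ge k_0$, the polynomial $N_k^2-N_{k'}^2$ in $\omega$ is not identically zero. Exclude the countably many $\varepsilon$ for which $N_k(\omega)=N_{k'}(\omega)=\varepsilon$ with some such $k,k'$ and some $\omega$.

Since $\mathcal L_\omega$ is invertible on $[\omega_b,2]$, for small $\varepsilon$ we have $k=k_\varepsilon(\omega)\ge k_0$ throughout $\Omega$. By (19), $N_{k+m}\le N_k\le\varepsilon$ for some $1\le m\le J(\omega)$. These are not both equalities, so (i) gives $j_\varepsilon(\omega)\le J(\omega)$. The opposite bound is b) with $p=2$. ∎

**Theorem 3:** *Let (3) and (4) hold.*

*a) Let $A$ be irreducible and $\|x\|=|x|_p$, $1\le p\le\infty$. The set of $y$ with $\|\mathcal L_2y\|\ne\|y\|$ is open and nonempty, and for $p=2$ its complement has measure zero. For each $y$ in this set there is an $\omega_*<2$ such that, on any fixed open subinterval of $(\omega_*,2)$, the function $k_\varepsilon$ fails to be quasi-continuous for all small $\varepsilon$.*

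*b) Let $A$ be symmetric, $D>0$ and $\|x\|=|D^{1/2}x|_2$. If all the numbers $\pi^{-1}\arccos\mu_j$ are rational, then $j_\varepsilon$ is bounded on $[\omega_b,2)$ by a constant independent of $y$ and $\varepsilon$. Otherwise, for almost every $y$, we have $J(\omega)\to\infty$ as $\omega\to2$, and consequently $\sup_{(\omega_b,2)}j_\varepsilon\to\infty$ as $\varepsilon\to0$.*

Proof: Put $a_k=N_k(2)$. The powers of $\mathcal L_2$ lie in a compact group, so $\mathcal L_2^{k_i}\to I$ along some sequence $k_i\to\infty$. Thus

$$a_{k+k_i}\to a_k\qquad\text{for every }k. \tag{20}$$

If $a_k<\min(a_{k+1},\dots,a_{k+m})$ for some $k$, then the choice $v=r^{-k}y_k$ in (19) shows that $J(\omega)>m$ for all $\omega$ near $2$.

a) The first row of $\mathcal L_2$ is $(-1,2b_{12},\dots,2b_{1n})$, where $B=(b_{ij})$. Its first column is $-(I-2L)^{-1}e_1$. By irreducibility, each has a nonzero entry besides the initial $-1$. So $\|\mathcal L_2\|>1$ for every $p$, and our set is nonempty. For $p=2$ its complement is the zero set of a nonzero quadratic form.

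If $a_1\neq a_0$, then by (20) the sequence $a_k$ cannot be non-increasing. Hence $J\ge2$ near $2$, and Theorem 2 b) applies.

b) In the rational case, take an even $q$ with $q\theta_j(2)\in2\pi\mathbb Z$ for all $j$. Since $\theta_j'(2)=0$,

$$\mathcal L_\omega^q=(\omega-1)^q\big(I+O((2-\omega)^2)\big). \tag{21}$$

This matrix has norm less than $1$ for $\omega<2$ close to $2$. On the remaining compact part of $[\omega_b,2)$, another fixed power has norm less than $1$. Now apply (i).

For the other case, we first show that no power $Z=\mathcal L_2^q$ with $q\ge1$ is an isometry. We use Ostrowski's identity [4, Section 3.4]:

$$A-\mathcal L_\omega^TA\mathcal L_\omega=\Big(\frac2\omega-1\Big)(I-\mathcal L_\omega)^TD(I-\mathcal L_\omega). \tag{22}$$

It gives $Z^TAZ=A$. If also $Z^TDZ=D$, then $Z$ commutes with $D^{-1}A=I-B$. By (5) it then commutes with $L$, and hence with $U$.

Consider a complex eigenspace of $Z$, with eigenvalue $z$ and dimension $d$. It is invariant under the nilpotent matrices $L$ and $U$. The restriction of $\mathcal L_2=(I-2L)^{-1}(2U-I)$ to it therefore has determinant $(-1)^d$, and so $z^d=\pm1$. It follows that all eigenvalues of $\mathcal L_2$, including the numbers $e^{2i\arccos\mu_j}$, are roots of unity. This contradicts the assumption.

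Hence, for almost every $y$, the numbers $a_k$ are pairwise distinct. Fix $m\ge1$ and put $b_k=\min(a_k,\dots,a_{k+m-1})$. Suppose that $a_k>b_{k+1}$ for all $k$. Then $b_k$ is non-increasing, and so constant by (20). An index $k$ with $a_k=b_0$ now gives a contradiction. Therefore $a_k<b_{k+1}$ for some $k$, and $J>m$ near $2$. The last assertion follows from Theorem 2 b). ∎

It remains to examine monotonicity for $\omega_b<\omega<2$. Put

$$\mathcal R_\omega=\{v\in\mathcal O_\omega:\ \|\mathcal L_\omega^{-i}v\|>\|v\|\text{ for all }i\ge1\},$$

$$d(\omega)=\inf_{v\in\mathcal R_\omega}\ \lim_{u\downarrow0}\frac{\|v\|-\|v-uH_\omega v\|}{u\,\|v\|}.$$

If $\varepsilon<\Phi_\omega(y)$ and $k=k_\varepsilon(\omega)$, then $r^{-k}y_k\in\mathcal R_\omega$. In particular $\mathcal R_\omega$ is not empty.

**Theorem 4:** *Let (3) and (4) hold, and let the norm be arbitrary.*

*a) Let $\Omega=(\alpha,\beta)$ with $\omega_b<\alpha<\beta\le2$. If $\inf_\Omega d>0$, then $k_\varepsilon$ is non-decreasing on $\Omega$ for small $\varepsilon$. If $\inf_\Omega d<0$, this fails for every small $\varepsilon$.*

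*b) We have $d(\omega)\to1$ as $\omega\to2$. If $\eta_{\omega_b}\ne0$, then $d(\omega)\to-\infty$ as $\omega\downarrow\omega_b$.*

*c) If $\eta_{\omega_b}\neq0$, then, as $\varepsilon\to0$,*

$$\sup_{\omega_b\le\omega<\tilde\omega<2}\big(k_\varepsilon(\omega)-k_\varepsilon(\tilde\omega)\big)=\frac{\log\log(1/\varepsilon)}{|\log r_b|}+O(1).$$

Proof: a) Let $\inf_\Omega d>0$ and $k=k_\varepsilon(\omega)$. By (14), $k\to\infty$ uniformly on $\Omega$ as $\varepsilon\to0$, and

$$\partial^-N_k\ge(k\,d(\omega)-C)N_k>0$$

for small $\varepsilon$. Apply (ii).

Now let $d(\omega_0)<0$ with $\omega_0\in\Omega$, and choose $v\in\mathcal R_{\omega_0}$ for which the limit defining $d$ is negative. For small $u>0$ we have $\|e^{-uH_{\omega_0}}v\|>\|v\|$. Since $v\in\mathcal R_{\omega_0}$ and only finitely many terms matter in $\Phi$, we can choose $u$ and $b$ so that

$$\Phi_{\omega_0}(e^{-uH_{\omega_0}}v)>b>\|v\|=\Phi_{\omega_0}(v).$$

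For every small $\varepsilon$, Lemma 3 and (15) give a $k$ with $k_\varepsilon(\omega_k-u/k)>k\ge k_\varepsilon(\omega_k)$, both points lying in $\Omega$.

b) The first limit follows from $H_2=I$. As $\omega\downarrow\omega_b$ we have, uniformly in $\varphi$ and $\sigma$,

$$g_\omega(\varphi,\sigma)y=\frac{\sin\varphi_1}{\sin\theta_1}\,a+O(1),\qquad\|g_\omega(\varphi,\sigma)\|=O(\nu),$$

where $a\ne0$ is the vector from Lemma 2. Take $v=g_\omega((-\pi/4,0,\dots,0),1)y$, so that $\|v\|\asymp\nu$.

For $1\le i\le\nu/2$ we have $\sin(\pi/4+i\theta_1)\ge\sin(\pi/4)$, and hence $\|\mathcal L_\omega^{-i}v\|\ge r^{-1}(\|v\|-C)$. For $i>\nu/2$ we have $\|\mathcal L_\omega^{-i}v\|\ge c\,\nu^{-1}r^{-\nu/2}\|v\|$. Both bounds exceed $\|v\|$ near $\omega_b$, so $v\in\mathcal R_\omega$.

Finally, $Q_1v=(Q_1y+\Pi_1y)/\sqrt2=-v+O(1)$ and $\theta_1'\to+\infty$, while the other terms of $H_\omega$ stay bounded. Thus $H_\omega v=-\theta_1'\,(v+o(\|v\|))$, and $d(\omega)\to-\infty$.

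c) The lower bound follows from Theorem 1 b), with $\alpha$ close to $\omega_b$, on comparing $\omega_b$ with $\omega_\varepsilon(T)$.

By a) and b), there is a $\beta<2$ such that $k_\varepsilon$ is non-decreasing on $[\beta,2)$ for small $\varepsilon$. For the upper bound it is therefore enough to consider $[\omega_b,\beta]$. There (12) and (14) give $cr^k\le N_k\le C\min(k+1,\nu)\,r^k$. Hence

$$-C\le k_\varepsilon(\omega)-\frac{\log\varepsilon}{\log r}\le\frac{\log\min(\ell,\nu)}{|\log r|}+O(1)\le\frac{\log\ell}{|\log r_b|}+O(1).$$

The last step uses $1/|\log r|=1/|\log r_b|+O(\nu^{-2})$. Since $\log\varepsilon/\log r$ increases with $\omega$, the upper bound follows. ∎

**Remark 1.** The hypothesis on $\eta_\omega$ holds on all of $[0,\omega_b]$ if $B\ge0$ is irreducible and $(I-B)y\ge0$, because $P$ is then a positive matrix.

The hypothesis cannot be omitted from the monotonicity statement. At an isolated zero $\omega_0\in(0,\omega_b)$ of $\eta_\omega$, the decay rate of $N_k$ is smaller than $\lambda_1(\omega_0)$. It is then also smaller than the rate $\lambda_1(\omega)$ at a slightly larger $\omega$. So $k_\varepsilon(\omega_0)<k_\varepsilon(\omega)$ for small $\varepsilon$.

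**Remark 2.** By (17), the end point in Theorem 1 b) is always sharp for monotonicity, up to $O(\ell^{-3})$. It cannot in general be improved for quasi-continuity either.

Take $n=2$, $b_{12}=b_{21}=4/5$, $y=(0,1)^T$ and the Euclidean norm. Then $\eta_\omega\neq0$ on $[0,\omega_b]$, and $\mathcal L_{\omega_b}y=(1,3/4)^T$ is longer than $y$. At the point where $\nu$ equals a large integer $q$ we have $M^q=-I$, so $N_{q+1}>N_q$ nearby.

In a small neighbourhood of that point, $\min_{i\le q}N_i\asymp r_b^q$ by (12). This minimum is not constant there, since each $N_i^2$ is a polynomial equal to $1$ at $\omega=0$. If $\varepsilon$ lies strictly between two of its values, then $k_\varepsilon$ jumps over $q+1$, and $q=\ell+O(1)$. So for a sequence $\varepsilon\to0$ there is a jump of at least $2$ at a point $\omega_b+\kappa\ell^{-2}+O(\ell^{-3})$.

**Remark 3.** Without restrictions on the norm and on $B$, the conjecture of [1] is false.

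If $A$ is symmetric positive definite, (22) shows that $\mathcal L_\omega$ is a strict contraction in the energy norm. In that norm, (i) gives quasi-continuity on all of $(0,2)$.

Next let $B=\begin{pmatrix}0&F\\ \frac12I&0\end{pmatrix}$, where all entries of the $2\times2$ matrix $F$ equal $1/4$. Then $A=I-B$ satisfies the hypotheses of [1], but not (4). For $\omega>\omega_b$, the only defective eigenvalue of $\mathcal L_\omega$ is $1-\omega$. It has a Jordan block of order two and the left eigenvector $(1,-1,0,0)$. If the first two components of $y$ differ, this block dominates, and $N_{k+1}/N_k\to r$ uniformly on compact subintervals of $(\omega_b,2)$. On each of these, $k_\varepsilon$ is quasi-continuous for small $\varepsilon$, in any norm.

**Remark 4.** Both cases of Theorem 3 b) occur for the model problems, in the Euclidean norm.

For $A=\operatorname{tridiag}(-1,2,-1)$ of order $n\ge2$ we have $\mu_j=\cos(j\pi/(n+1))$. Index the components $y^{(m)}$ of $y$ modulo $n+1$, with $y^{(0)}=0$, and let $\bar y$ be the mean of these $n+1$ numbers. The matrix $\mathcal L_2$ is the classical Coxeter transformation of type $A_n$, and $(\mathcal L_2^ky)^{(m)}=y^{(m+k)}-y^{(k)}$. Hence

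$$a_k^2=\text{const}+(n+1)\,|y^{(k)}-\bar y|^2 .$$

For almost every $y$ this has one minimum per period, so $J\ge n+1$ near $2$. Also (21) holds with $q=n+1$, since $\Pi_0=0$ when $n$ is even, so $J^+\le n+1$ near $2$. On each fixed open interval close enough to $2$, and for small $\varepsilon$, the graph of $k_\varepsilon$ is therefore a rising staircase whose highest step is exactly $n+1$.

For the five-point scheme on the unit square with mesh size $1/m$, $m\ge4$, in any consistent ordering, the eigenvalues of $2B$ are $\cos(i\pi/m)+\cos(j\pi/m)$. In the rational case these would all be algebraic integers. Put $x=2\cos(\pi/m)$. The pairs $(i,j)=(1,2)$ and $(1,3)$ would then give $x^2\equiv x$ and $x^3\equiv0\pmod 2$, so that $x/2$ would be an algebraic integer. This is impossible, because $x/2\neq0$ and all its conjugates lie in $(-1,1)$. So here the jumps are unbounded for almost every $y$.

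**4. Conclusion.** For a diagonalizable Jacobi matrix and a vector whose dominant component does not vanish, the regular behaviour of $k_\varepsilon$ does not end at $\omega_b$. For small $\varepsilon$ the function descends by unit steps as far as $\omega_b+\kappa\ell^{-2}+O(\ell^{-3})$, where it is within a bounded number of iterations of its minimum. Further to the right, its jumps are governed by $J$ and its monotonicity by $d$, in the norms covered by Theorems 2 and 4. Neither quantity depends on the tolerance. Theorem 4 also shows that the second theorem of [1] becomes true on whole intervals near $2$, but not on intervals just above $\omega_b$.

We have not decided the borderline case $\inf d=0$. For the $p$-norms with $p\neq2$, the largest jump has only been enclosed between the maxima of $J$ and $J^+$.

R e f e r e n c e s

[1] E. HUMHAL: A contribution to the successive over-relaxation method. Comment. Math. Univ. Carolinae 7 (1966), 237–247.

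[2] E. HUMHAL, J. ZÍTKO: Poznámka k superrelaxační metodě. Aplikace matematiky 12 (1967), 161–170.

[3] D. M. YOUNG: Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. 76 (1954), 92–111.

[4] R. S. VARGA: Matrix Iterative Analysis. Prentice-Hall, 1962.

[5] D. M. YOUNG: Iterative Solution of Large Linear Systems. Academic Press, 1971.

[6] D. R. KINCAID: Norms of the successive overrelaxation method. Math. Comp. 26 (1972), 345–357.

[7] Z. I. WOŹNICKI: The sigma-SOR algorithm and the optimal strategy for the utilization of the SOR iterative method. Math. Comp. 62 (1994), 619–644.

[8] K. LELAS, N. POLJAK, D. JUKIĆ: Damped harmonic oscillator revisited: the fastest route to equilibrium. arXiv:2301.08222.

[9] M. KHODAK, E. CHOW, M.-F. BALCAN, A. TALWALKAR: Learning to relax: setting solver parameters across a sequence of linear system instances. ICLR 2024; arXiv:2310.02246.

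[10] L. KUIPERS, H. NIEDERREITER: Uniform Distribution of Sequences. Wiley, 1974.

[11] E. C. TITCHMARSH: The Theory of the Riemann Zeta-Function, 2nd ed. Oxford University Press, 1986.
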